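# Tight Bounds for Greedy Query Rewriting with Ad Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the greedy selection of query rewrites when ads have budgets, in the model of Malekian, Chang, Kumar, and Wang. For a fractional ad allocator, they stated that greedy is a 1/2-approximation. We show that its worst-case ratio, taken over all limits on the number of rewrites per query, is exactly 1/3. It is exactly 1/4 if each rewrite may also serve only a limited number of queries. Neither ratio improves if greedy adds, in each step, a set of bounded size with the best average gain. The objective is not submodular, so the matching guarantees need a new argument, which gives $1/(M+2)$ under any $M$ matroid constraints. For an integral allocator and unequal traffic, greedy has no constant ratio.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

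**General Terms:** Algorithms, Economics, Theory

**Keywords:** Query rewriting, Greedy algorithm, Lower bounds, Transportation problem

## 1. INTRODUCTION

A search advertising network finds ads through the keywords on which advertisers have bid. Since users often phrase a need differently from advertisers, the network stores a few alternative keywords, called rewrites, for each query. The stored rewrites determine which ads are eligible. An ad allocator then divides the traffic among the eligible ads without exceeding their budgets.

**Greedy rewriting.** Malekian, Chang, Kumar, and Wang [8] formulated the choice of at most $K$ rewrites per query as a graph problem and proposed greedy algorithms for it. Their *cardinality version* has no budgets but limits how often a rewrite is used, and for it they proved a ratio of $(e-1)/(2e-1)$. Their *weighted version* has budgets. For it they stated a ratio of 1/2 when the allocator may split a query's traffic [8, Appendix C], and 1/4 when it may not [8, Theorem 7]. The last two statements rest on submodularity, which fails in the presence of budgets.

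**Our contributions.** We determine what these greedy algorithms guarantee.

Our main result concerns the fractional allocator. For large $K$, we construct instances on which greedy obtains only $1/3+\epsilon$ of the optimum. They use one ad slot and do not depend on tie-breaking. For any fixed $\ell$, they also defeat the stronger rule that adds the set of at most $\ell$ query–rewrite pairs with the largest average gain. If the limit on the use of a rewrite is imposed as well, the bound becomes $1/4+\epsilon$.

We prove that both bounds are tight: under any $M$ matroid constraints, greedy obtains $1/(M+2)$ of the optimum. For ordinary greedy in the weighted version we sharpen this to $(K+1)/(3K+1)$, which is also tight for $K=1$ and $K=2$. In particular, the ratio 1/2 already fails at $K=2$, where the truth is 3/7.

For the integral allocator, we give instances with $n+1$ queries of unequal traffic on which greedy obtains at most $3/n$ of the optimum, even if it evaluates the allocator exactly. Thus the stated ratio of 1/4 does not hold. The ratio proved in [8] for the cardinality version, in contrast, is tight.

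All our lower bounds concern these greedy rules. They are not hardness results for the problems.

### 1.1 Why does greedy work without submodularity?

Consider two queries and two ads, with unit traffic, budgets, and benefits, and one slot per query. Suppose $q_1$ can already show $a_1$. Letting $q_1$ show $a_2$ gains nothing, and neither does letting $q_2$ show $a_1$. Doing both gains 1. Hence the gain of a rewrite can grow over time.

A rewrite of the optimal solution can look poor for two reasons: its query's slots are occupied, or its ads' budgets are spent. Both costs rise and fall as the allocator reoptimizes, so one might fear that the same benefit obstructs many optimal rewrites at different times. We show that this cannot happen. Even if each cost is measured at a different time, the costs of each kind sum to at most the final benefit.

The optimum is therefore covered by three charges to the greedy solution: one for its gains, one for slots, and one for budgets. The difficulty in the lower bound is to make all three tight at once.

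**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the guarantees and the lower bounds for the fractional allocator. Section 6 treats the integral allocator, and Section 7 concludes. The Appendix treats the cardinality version.

## 2. RELATED WORK

**Query rewriting.** The model and the algorithms are from [8]. Alaei, Makhdoumi, and Malekian [1] later obtained the ratio $1-e^{-(1-1/e)}$ with a different algorithm in a related budgeted model. Their result does not bound the performance of the algorithms of [8].

**Greedy algorithms and allocation.** Fisher, Nemhauser, and Wolsey [6] proved the tight ratio $1/(M+1)$ for greedy on a monotone submodular function under $M$ matroids. We use their way of assigning optimal elements to greedy steps. Guarantees in terms of the submodularity ratio [2, 3] are vacuous here, since the example of Section 1.1 makes that ratio zero.

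The closest analysis we know is that of Stan et al. [11] for two-stage submodular maximization. It also charges a new element for what it displaces. Their algorithm has a single cardinality constraint in the first stage and changes the second-stage solutions by swaps, rather than reoptimizing them.

Shapley [9] showed that agents on the same side of an assignment market are substitutes, while agents on opposite sides are complements. Gale and Politof [7] studied the corresponding properties of network flows. Our Lemma 1 is a form of these facts, proved with the lattice of dual solutions [10]. The ordering argument in Lemma 2 is in the spirit of the moving-knife procedure [5].

## 3. FORMULATION

We are given queries $Q$, rewrites $W$, ads $A$, and candidate edges $E_Q\subseteq Q\times W$. Rewrite $w$ retrieves the ads $\Gamma(w)$. Query $q$ has traffic $T(q)>0$ and $d$ ad slots. Ad $a$ has budget $L(a)$, and showing it to one unit of traffic of $q$ yields benefit $\beta_q(a)\ge0$.

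**Notation.** A set $S\subseteq E_Q$ *opens* the pair $(q,a)$ if $a\in\Gamma(w)$ for some $(q,w)\in S$. A nonnegative matrix $z$ indexed by $Q\times A$ is

- *query-feasible* if $z_{qa}\le T(q)$ and $\sum_a z_{qa}\le dT(q)$ for all $q$ and $a$;
- *ad-feasible* if $\sum_q z_{qa}\le L(a)$ for all $a$.

It is an *allocation* if it is both, and its benefit is $\beta\cdot z=\sum_{q,a}\beta_q(a)z_{qa}$.

The *fractional allocator* obtains the maximum benefit $f(S)$ of an allocation supported on open pairs. This is the linear program of [8, Appendix C]. The *integral allocator* must in addition have $z_{qa}\in\{0,T(q)\}$.

**Constraints.** There are two possible constraints on $S$, with integer limits:

(a) each query lies on at most $K$ edges of $S$;

(b) each rewrite $w$ lies on at most $D(w)$ edges of $S$.

The *weighted version* imposes (a), and the *combined version* imposes both. Each constraint is a partition matroid on $E_Q$. We write $OPT$ for the largest benefit of a feasible set.

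**The algorithm.** The case $\ell=1$ below is the algorithm of [8] for the fractional allocator.

> **Algorithm SOFT-BUDGET($\ell$)**
>
> Set $S\leftarrow\emptyset$.
> While some edge can be added to $S$ feasibly:
> &emsp;Among all $H\subseteq E_Q\setminus S$ with $1\le|H|\le\ell$ and $S\cup H$ feasible, find one maximizing $(f(S\cup H)-f(S))/|H|$.
> &emsp;Set $S\leftarrow S\cup H$.
> Return $S$.

## 4. GUARANTEES FOR THE FRACTIONAL ALLOCATOR

We first bound the cost of making room for an optimal solution, and then derive the ratios.

### 4.1 The cost of reserving capacity

Let $X$ be query-feasible and let $Y$ be ad-feasible. Define $g_S(X,Y)$ as the maximum of $\beta\cdot z$ over nonnegative $z$, supported on pairs opened by $S$, such that $z+X$ is query-feasible and $z+Y$ is ad-feasible. The costs of reserving slots and of reserving budgets are
$$\lambda_S(X)=f(S)-g_S(X,0),\qquad \mu_S(Y)=f(S)-g_S(0,Y).$$

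**Lemma 1.** *Whenever the terms are defined,*

1. $\lambda_S(X)+\lambda_S(X')\le\lambda_S(X+X')$;
2. $\mu_S(Y)+\mu_S(Y')\le\mu_S(Y+Y')$;
3. $f(S)-g_S(X,Y)\le\lambda_S(X)+\mu_S(Y)$.

*Proof.* By linear programming duality, $g_S(X,Y)$ is the minimum of
$$\sum_q dT(q)u_q+\sum_{q,a}T(q)(y_{qa}-u_q)+\sum_aL(a)p_a-\sum_{q,a}X_{qa}y_{qa}-\sum_{q,a}Y_{qa}p_a,$$
subject to $y_{qa}\ge u_q\ge0$, $p_a\ge0$, and $y_{qa}+p_a\ge\beta_q(a)$ on open pairs. These constraints do not depend on $X$ or $Y$.

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. If $(u,y,p)$ and $(u',y',p')$ are feasible, then so are
$$P^+=(u\vee u',\,y\vee y',\,p\wedge p'),\qquad P^-=(u\wedge u',\,y\wedge y',\,p\vee p').$$
The two new solutions have the same sum as the two old ones. Hence the first three terms of the objective keep their total.

For part 1, start from optimal solutions for $(X,0)$ and $(X',0)$. Using $P^+$ for $(X+X',0)$ and $P^-$ for $(0,0)$ gives
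$$g_S(X+X',0)+g_S(0,0)\le g_S(X,0)+g_S(X',0).$$
Part 2 follows in the same way, with $P^-$ used for $(0,Y+Y')$.

For part 3, start from optimal solutions for $(X,Y)$ and $(0,0)$. Using $P^+$ for $(X,0)$ and $P^-$ for $(0,Y)$ gives
$$g_S(X,0)+g_S(0,Y)\le g_S(X,Y)+g_S(0,0).\qquad\square$$

The next lemma takes the place of submodularity. It allows each reservation to be priced at a different time.

**Lemma 2.** *Let $S_1\subseteq\dots\subseteq S_n\subseteq S$, and let $X_1,\dots,X_n$ be nonnegative matrices. If their sum is query-feasible, then $\sum_j\lambda_{S_j}(X_j)\le f(S)$. If their sum is ad-feasible, then $\sum_j\mu_{S_j}(X_j)\le f(S)$.*

*Proof.* Let $R_j=X_{j+1}+\dots+X_n$ and $S_0=\emptyset$. Lemma 1 and the monotonicity of $g_S$ in $S$ give
$$\begin{aligned}\lambda_{S_j}(X_j)&\le\lambda_{S_j}(R_{j-1})-\lambda_{S_j}(R_j)\\&=g_{S_j}(R_j,0)-g_{S_j}(R_{j-1},0)\\&\le g_{S_j}(R_j,0)-g_{S_{j-1}}(R_{j-1},0).\end{aligned}$$
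The last expression telescopes to $f(S_n)\le f(S)$. The proof for $\mu$ is identical. □

Fix an optimal edge set $O$ and an optimal allocation $z^*$ for it. Assign each pair used by $z^*$ to one edge of $O$ that opens it. This splits $z^*$ as $\sum_{e\in O}z^e$.

For every $S$, we may add $z^e$ to a solution attaining $g_S(z^e,z^e)$, and obtain an allocation for $S\cup\{e\}$. Part 3 of Lemma 1 therefore gives
$$\beta\cdot z^e\le f(S\cup\{e\})-f(S)+\lambda_S(z^e)+\mu_S(z^e).\tag{1}$$

### 4.2 The approximation ratios

**Theorem 3.** *Suppose the feasible sets are the common independent sets of $M$ matroids on $E_Q$. For every $\ell$, SOFT-BUDGET($\ell$) is a $1/(M+2)$-approximation for the fractional allocator. In particular, it achieves 1/3 for the weighted version and 1/4 for the combined version.*

*Proof.* List the output $S$ as $e_1,\dots,e_N$ in order of selection. Let $S_j$ be the current set just before the iteration that adds $e_j$, and let $\gamma_j$ be the average gain of that iteration. Then $\sum_j\gamma_j=f(S)$.

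For $e\in O$, let $t(e)$ be the least $j$ such that $\{e_1,\dots,e_j\}$ spans $e$ in one of the matroids. It exists because $S$ is maximal. At most $Mj$ edges of $O$ have $t(e)\le j$.

Sort $O$ by $t(e)$ and assign its $i$th edge to the index $j(e)=\lceil i/M\rceil$. Then $j(e)\le t(e)$, so $\{e\}$ was a candidate at $S_{j(e)}$ and its gain was at most $\gamma_{j(e)}$. Sum (1) over $e\in O$, using the set $S_{j(e)}$ for $e$. The gains total at most $Mf(S)$. By Lemma 2, each of the other two sums is at most $f(S)$. □

**Theorem 4.** *For the weighted version with the fractional allocator, SOFT-BUDGET(1) is a $(K+1)/(3K+1)$-approximation.*

*Proof.* By appending rewrites that retrieve no ads, we may assume that each query receives exactly $K$ rewrites. Let $G$ be the final benefit, and let $G_j$ be the total gain of the steps in which a query receives its $j$th rewrite.

Let $\sigma_q(S)$ be the decrease in $f(S)$ caused by deleting all edges of $q$. Add $d$ ads that no rewrite retrieves. Then $\sigma_q(S)=\lambda_S(X^q)$, where $X^q$ fills all slots of $q$ with these ads. Lemma 2 thus shows that $\sum_q\sigma_q\le G$, even if each term is measured at a different time.

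Let $U_j$ be the sum of the $\sigma_q$, each measured just before the $j$th step of $q$. Clearly $U_1=0$. A step of $q$ increases $\sigma_q$ by exactly its gain. Measuring just after these steps therefore gives $U_j+G_j\le G$.

Now apply (1) to each optimal edge of $q$, just before the $j$th step of $q$. By Lemma 1, the $\lambda$ terms of $q$ sum to at most the cost of reserving row $q$ of $z^*$, which is at most $\sigma_q$. By Lemma 2, the $\mu$ terms of all queries sum to at most $G$. With $V=OPT-G$, we obtain $V\le KG_j+U_j$. Hence
$$G_1\ge \frac VK,\qquad G_j\ge\frac{V-G}{K-1}\quad(2\le j\le K).$$
For $K=1$ the first inequality is the claim. For $K\ge2$, summing gives $G\ge V/K+V-G$, that is, $V\le 2KG/(K+1)$. □

## 5. LOWER BOUNDS FOR THE FRACTIONAL ALLOCATOR

We start with small values of $K$ and then give the main construction.

### 5.1 Warmup: One or two rewrites per query

**Theorem 5.** *The ratios 1/2 for $K=1$ and 3/7 for $K=2$ in Theorem 4 are tight, even when all traffic values and budgets equal 1.*

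*Proof.* For $K=1$, let one query choose between an ad $a$ of benefit $1+\epsilon$ and another ad of benefit 1. Let a second query have only $a$, with benefit 1. Greedy obtains $1+\epsilon$ and the optimum is 2.

For $K=2$, let $n\ge3$ and $d=2n$. There are two queries and six rewrites with disjoint sets of ads. A dash denotes a missing edge.

| | $w_1$ | $w_2$ | $o_1,o_2$ | $x_1,x_2$ |
|---|---|---|---|---|
| ads in each rewrite | $2n$ | $1$ | $n-1$ | $1$ |
| benefit per ad for $q$ | $1$ | $n+1$ | $2$ | – |
| benefit per ad for $q'$ | $1-1/n$ | $n-1$ | – | $1$ |

Greedy first takes $(q,w_1)$, with gain $2n$. It next takes $(q,w_2)$, with gain $n$, as all other gains are at most $n-1$.

Now one ad of $w_1$ is unused. The gains of $(q',w_1)$ and $(q',w_2)$ are $1-1/n$ and 0, so $q'$ receives $x_1$ and $x_2$. The total is $3n+2$. Giving $o_1,o_2$ to $q$ and $w_1,w_2$ to $q'$ yields at least $7n-8$. □

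### 5.2 The general case

**Theorem 6.** *Fix $\ell\ge1$ and $\epsilon>0$. For every sufficiently large $K$, there is an instance of the weighted version, with the fractional allocator and $d=1$, on which every run of SOFT-BUDGET($\ell$) obtains at most $(1/3+\epsilon)OPT$. For the combined version with $D\equiv1$, the same holds with $1/4+\epsilon$.*

It is convenient to give the edges *bonuses* $b_e\ge0$, to use the objective $F(S)=f(S)+\sum_{e\in S}b_e$, and to choose how ties are broken. These conveniences can be removed.

**Lemma 7.** *Suppose some run of SOFT-BUDGET($\ell$) on $F$ adds single edges $e_1,\dots,e_N$. By adding ads, one can obtain an instance without bonuses whose objective is arbitrarily close to $F$ on every edge set, and on which this is the only run.*

*Proof.* Increase the bonus of $e_j$ by $\eta(N+1-j)$, for a small $\eta>0$. Then $\{e_j\}$ is the unique best choice in step $j$.

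For each edge $e=(q,w)$, add to $\Gamma(w)$ a new ad of budget $\zeta$. Its benefit is $b_e/\zeta$ for $q$, where $b_e$ is the increased bonus, and 0 for other queries. This ad contributes at most $b_e$. For small $\zeta$, all these contributions can be collected by removing at most $|E_Q|\zeta$ units from an original allocation. So the new objective converges to the perturbed $F$ as $\zeta\to0$, and the finitely many strict comparisons persist. □

The idea is as follows. Queries called *workers* have their slots filled before they spend most of their rewrites. A worker then repeatedly moves to new ads that are no better for it. Each move has a gain because the released ads fill the slots of future workers, whose benefit per unit is much smaller. Chains of *relays* hide this gain until the move is made.

**Parameters.** Fix an integer $m\ge3$. The run has *phases* $s=0,\dots,m^2-1$. The *epoch* of an index $s$ is $\lfloor s/m\rfloor$. For $0\le s<m^2+m$, put
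$$n_s=(2m)^{s+1},\qquad \tau_s=1/n_s,\qquad v_s=m^{-\lfloor s/m\rfloor}.$$
Let $J=m(2m)^m$. Write $K-1=c(J+1)+r$ with $0\le r\le J$, and set $k=cJ$. Thus $K=c+1+k+r$.

The *volume* of a set of ads is its total budget. All ads have the same budget, a rational number of which every volume below is a multiple. Each edge has its own rewrite, so we describe an edge by its query and its set of ads. Each query has a *rate*, which is its benefit for every ad it can reach, except on the target edges defined below.

**Workers.** For $0\le s<m^2+m$ there are $n_s$ workers of index $s$. Each has rate $v_s$ and traffic $(k+m)\tau_s/v_s$. Workers of index $s\ge m^2$ have no phase of their own and only receive ads.

Each phase $s$ has new disjoint blocks of ads $B_{s,0},\dots,B_{s,k}$, each of volume $m/v_s$. Every such block is split into equal *shares*, one for each worker of index $s$. A share has volume $m\tau_s/v_s$.

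**Relays.** For each epoch $i<m$ and each $t\in\{1,\dots,k\}$ there is a *line* $(i,t)$. It has relays in positions $1,\dots,\ell$, each of rate $m^{-i-1}$ and traffic $m^{i+1}$. It also has a sequence of blocks $C_0,\dots,C_{\ell+m-1}$, each of volume $m^{i+1}$. The first $\ell$ are new, and the rest are
$$C_{\ell+\phi}=B_{im+\phi,\,t-1}\qquad(0\le\phi<m).$$

**Set-up edges.** In each line, relay $h$ has one edge to $C_{h-1}$. Each worker of index $s<m$ has $c$ edges to new disjoint sets, each of volume $J\tau_s/v_s$. The union of these sets is the worker's *base*. Set-up edges have no bonus.

**Edges of phase $s$.** Write $s=im+\phi$ with $0\le\phi<m$. There are five kinds of edges.

- *Start edges.* Each worker of index $s$ has an edge to its share of $B_{s,0}$, with bonus $\tau_s$.
- *Move edges.* For $1\le t\le k$, it has an edge to its share of $B_{s,t}$, with no bonus.
- *Padding edges.* It has $r$ edges with no ads, each with bonus $\tau_s$.
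- *Link edges.* Each line $(i,t)$ has links $0,\dots,\ell$. Link $h$ consists of $n_s/m$ edges that split $C_{\phi+h}$ equally, each with bonus $\tau_s$. For $h\ge1$ they belong to relay $h$. The $kn_s/m=cn_{s+m}$ edges of the links numbered 0 are divided among the workers of index $s+m$, with $c$ edges each. The ads on these $c$ edges form that worker's base.
- *Target edges.* These exist only if $\phi<m-1$. Split the union of the bases of index $s+1$ into $kn_s$ equal parts, and give each worker of index $s$ edges to $k$ of the parts. Each part is used once. The benefit on these edges is $(3-1/m)v_s$, and there is no bonus.

Every base of index $s$ has volume $k\tau_s/v_s$. So a worker's traffic equals the volume of its base plus one share, and a target edge of phase $s$ has volume $\tau_s/v_s$. The target ads of a worker are disjoint from its other ads, so the benefits are well defined.

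Define the *face value* of an edge $(q,w)$ as its bonus plus $\sum_{a\in\Gamma(w)}L(a)\beta_q(a)$. Adding a set of edges never gains more than their total face value. Set-up edges have face value at least 1. Edges of phase $s$ have face value at most $(m+1)\tau_s\le1$, and the start edges attain $(m+1)\tau_s$.

**The schedule.** First add the set-up edges in nonincreasing order of face value. Then perform the phases in order. Phase $s=im+\phi$ proceeds as follows.

1. Add its start edges.
2. For each *round* $t=1,\dots,k$, add its link edges in line $(i,t)$, and then its move edges to $B_{s,t}$.
3. Add its padding edges.

A worker has exactly $K$ edges when its phase ends. The number of edges of a relay depends only on $m$. Hence, for large $K$, the schedule is feasible. It is also maximal, since only the target edges are omitted.

We maintain an allocation along the schedule. Call an ad open if it lies in an open pair. Each open ad will be used in full by one query, its *holder*.

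After a set-up or start edge, its query takes the new ads. Link and padding edges change nothing. After a move edge in round $t$, the worker takes its share of $B_{s,t}$ and releases its share of $B_{s,t-1}$. Relay $\ell$ of line $(i,t)$ takes the released ads and passes an equal volume of its old block to relay $\ell-1$, and so on. Finally, relay 1 passes that volume of $C_\phi$ to the workers whose bases contain it.

The objective value of this allocation grows by the face value in a set-up or start step. In every other step of phase $s$ it grows by $\tau_s$. For a move, this is because the workers of index $s+m$ receive volume $m\tau_s/v_s$ at rate $v_s/m$.

**Lemma 8.** *The maintained allocation is always optimal, and the schedule is a run of SOFT-BUDGET($\ell$) on $F$.*

*Proof.* We use induction along the schedule. A set-up or start edge has the largest face value among the edges that can still be added, and it gains that value. So it is a greedy choice and preserves optimality.

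Consider any other step of phase $s$, in epoch $i$, with current set $S$. Let $H$ be a feasible addition of at most $\ell$ edges. It suffices to show that
$$F(S\cup H)-F(S)\le|H|\tau_s.\tag{2}$$
Write $v=v_s$ and $v'=v/m$. Each line $(i,t)$ belonging to a later round has $\ell+1$ links in this phase. Choose one of them, $h(t)$, that contains no edge of $H$.

Since $d=1$, a dual solution consists of $u,p\ge0$ with $u_q+p_a\ge\beta_q(a)$ on open pairs. We set $u_q$ to be

- the rate of $q$, for workers of index below $s$ and relays of earlier epochs;
- $v-v'$, for workers of index $s$;
- $v'$, for relays in positions above $h(t)$ in the line of a later round $t$;
- 0, for all other queries.

For an open ad $a$ with holder $q$, let $p_a$ be the rate of $q$ minus $u_q$. All other ads have price 0.

We check feasibility. There is nothing to check when $u_q$ equals the rate of $q$. The remaining queries with open pairs are of four types.

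- A worker of index $s$ needs prices of at least $v'$. Its open ads are held by itself or by relays of the current or earlier rounds, so they have price $v'$.
- A relay of epoch $i$ with $u_q=0$ also needs $v'$. Its open ads are held by workers of index $s$, by workers of epoch $i+1$, or by relays of its own line. In the line of a later round, only relays in the same or lower positions occur. All these holders give price $v'$.
- A worker of epoch $i+1$ needs $v'$. Its open ads are held by itself or by relay 1 of the current line, so they have price $v'$.
- A worker of epoch $i$ with index above $s$, or a relay of a later epoch, holds all its open ads. Their price equals its rate.

Every query with $u_q>0$ has all its traffic allocated, every ad with $p_a>0$ is exhausted, and every used pair is tight. So $(u,p)$ is optimal for $S$. Raising prices to cover the pairs opened by $H$ gives
$$F(S\cup H)-F(S)\le\sum_{e=(q,w)\in H}\Big(b_e+\sum_{a\in\Gamma(w)}L(a)\max\{0,\beta_q(a)-u_q-p_a\}\Big).$$
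We show that each term is at most $\tau_s$. No edge of an earlier phase can be added. An edge of a later phase contributes at most its face value, which is at most $(m+1)\tau_{s+1}\le\tau_s$. The remaining edges of phase $s$ contribute as follows.

- A padding edge contributes $\tau_s$.
- A move edge contributes at most $v'\cdot m\tau_s/v=\tau_s$.
- A target edge reaches base ads of index $s+1$, which have price $v$. It contributes $\big((3-1/m)v-(v-v')-v\big)\tau_s/v=\tau_s$.
- A link edge contributes only its bonus $\tau_s$. In the current round, its ads have price $v'$. In a later round $t$, the same is true of links below $h(t)$, while the owners of links above $h(t)$ have $u_q=v'$.

This proves (2). □

*Proof of Theorem 6.* The set-up gains $mk$ from the bases and $\ell mk$ from the relays. Each phase gains $m+1$ from start edges, $(\ell+1)k/m$ from link edges, $k$ from move edges, and $r$ from padding edges. By Lemma 8, greedy obtains
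$$\big(m^2+2(\ell+1)m\big)k+m^2(m+1+r).$$

The target edges form a feasible set. Their ads are disjoint, and each worker has enough traffic to use all its target ads. They yield $(3-1/m)k$ in each of $m(m-1)$ phases, so $OPT\ge(m-1)(3m-1)k$.

As $K\to\infty$ with $m$ fixed, $k\to\infty$ and $r$ stays bounded. The resulting bound on the ratio tends to
$$\frac{m^2+2(\ell+1)m}{(m-1)(3m-1)},$$
which tends to 1/3 as $m\to\infty$.

For the combined version, set $D\equiv1$. For each move edge of phase $s$, add a *rival* query with a single edge, to the same rewrite. The rival has benefit 0 for all ads, and its edge has bonus $\tau_s$. Every scheduled gain up to the end of phase $s$ is at least $\tau_s$, and the rival's edge becomes infeasible once the move edge is added. So Lemma 8 still holds.

The optimum can take all rival edges together with the target edges. This adds $m^2k$ to our lower bound on $OPT$, so the ratio tends to 1/4. In both versions, Lemma 7 removes the bonuses and the ties. □

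Together, Theorems 3 and 6 show that the worst-case ratios are exactly 1/3 and 1/4, for every fixed $\ell$.

## 6. LOWER BOUND FOR THE INTEGRAL ALLOCATOR

For the integral allocator, Algorithm GREEDY-BUDGET of [8] repeatedly adds the feasible edge with the largest estimated benefit. The estimate scans the open pairs in decreasing order of $\beta_q(a)$ and allocates each pair that fits.

**Theorem 9.** *For every $n\ge3$, there is an instance of the weighted version with the integral allocator, $K=d=1$, and $n+1$ queries, on which GREEDY-BUDGET obtains at most $(3/n)OPT$. The same holds if the estimate is replaced by the exact benefit.*

*Proof.* A rewrite $w$ retrieves a single ad $a$ of budget $n$. Query $q_0$ has traffic $n$, is adjacent only to $w$, and has $\beta_{q_0}(a)=2/n$. Each of $q_1,\dots,q_n$ has traffic 1 and is adjacent to $w$, with benefit 1 for $a$. Each also has a private rewrite that retrieves a private ad of budget 1 and benefit $1/n$.

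Greedy first takes $(q_0,w)$, with gain 2. From then on, adding $(q_i,w)$ has exact gain 0 and estimated gain $-1$, since $q_0$ and $q_i$ do not both fit in the budget of $a$. A private rewrite gains $1/n$ under either measure. So every $q_i$ takes its private rewrite, and the total is 3. Giving $w$ to $q_1,\dots,q_n$ yields $n$. □

## 7. CONCLUSIONS

With a fractional allocator, greedy query rewriting has a constant guarantee although its objective is not submodular. The exact ratio is 1/3, or 1/4 when the use of each rewrite is also limited. Adding a bounded number of edges at a time does not improve it. With an integral allocator and unequal traffic, there is no constant guarantee.

Our main construction needs very large $K$ and widely varying traffic. The exact ratio for each fixed $K\ge3$ remains open. So does the worst case of ordinary greedy in the weighted version with unit traffic, which lies between 1/3 and 3/7 by Theorems 4 and 5.

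## APPENDIX

## A. THE CARDINALITY VERSION

This version imposes (a) and (b) and has no budgets. Each query receives the benefit of its $d$ best open ads. Algorithm GENERAL-GREEDY repeatedly adds the feasible edge of largest gain, and it achieves $(e-1)/(2e-1)$ [8, Theorem 4]. We combine the classical grid example for greedy coverage (see [4]) with rival queries.

**Theorem 10.** *The ratio $(e-1)/(2e-1)$ of GENERAL-GREEDY is tight as $K\to\infty$, when $d$ is unrestricted.*

*Proof.* Let $K\ge2$ and $\theta=1-1/K$, set $D\equiv1$, and take $d\ge|A|$. Query $q$ has a grid of ads with $K$ rows and $K+1$ columns. An ad in column $j\le K$ has benefit $\theta^{j-1}/K$, and an ad in the last column has benefit $\theta^K$. Each row therefore has total benefit 1.

The rewrites of $q$ are the rows and the first $K$ columns. Column rewrite $j$ also retrieves one extra ad, of tiny benefit $\eta$ for $q$. A rival query is adjacent only to this rewrite. It has benefit $\theta^{j-1}$ for the extra ad and 0 for all others.

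After $q$ has taken columns $1,\dots,j-1$, column $j$ gains $\theta^{j-1}+\eta$. Every later column gains less, and every row or remaining rival gains at most $\theta^{j-1}$. So greedy takes the $K$ columns and obtains $K(1-\theta^K)+K\eta$.

Giving the rows to $q$ and the columns to the rivals yields $K+K(1-\theta^K)$. As $\eta\to0$ and $K\to\infty$, the ratio tends to $(1-1/e)/(2-1/e)=(e-1)/(2e-1)$. □
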